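# Proof for the asymptotically exact minimax accuracy of the fractional ordering algorithm

Claude

*Autonomous unpublished manuscript*

*Permuted Lipschitz tensors of order $m\ge4$ in Gaussian noise of known variance*

## 1 Theorem 1 and the proof

**Theorem 1** (Estimation accuracy of the fractional ordering algorithm)**.** Fix $m\ge3$, $L>0$ and $\alpha\in(0,1]$ with $\alpha<\frac{m(m-1)}{2(m+1)}$. Write $|x|_\alpha=\sum_j|x_j|^\alpha$. Let $\mathcal P$ consist of the tensors

$$\Theta_\omega=f\big(\pi_1(\omega_1)/d,\dots,\pi_m(\omega_m)/d\big),\qquad \omega\in[d]^m,$$

where the $\pi_j$ are permutations and $f:[0,1]^m\to\mathbb R$ satisfies $|f(x)-f(x')|\le L|x-x'|_\alpha$. We observe $\mathcal Y=\Theta+\mathcal E$. The entries of $\mathcal E$ are i.i.d. from a fixed sub-Gaussian law with mean zero and known variance $\sigma^2>0$. Put

$$\mathcal R(\Theta,\hat\Theta)=\frac1{d^m}\|\hat\Theta-\Theta\|_F^2,\qquad \rho_d=\sigma^2\Big(\frac{L}{\sigma d^\alpha}\Big)^{\frac{2m}{m+2\alpha}}.$$

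There is a constant $\kappa=\kappa(m,\alpha)\in(0,\infty)$ such that the following hold as $d\to\infty$.

**(a)** Let $\alpha=1$, so that $m\ge4$. A deterministic algorithm with input $(\mathcal Y,\sigma)$ and running time $d^{O(m)}$ satisfies

$$\sup_{\Theta\in\mathcal P}\mathbb E\,\mathcal R(\Theta,\hat\Theta)\le(\kappa+o(1))\,\rho_d=(\kappa+o(1))\,\sigma^{\frac4{m+2}}L^{\frac{2m}{m+2}}\,d^{-\frac{2m}{m+2}}.$$

**(b)** Let $\alpha<1$ be known, and let $\varepsilon>0$. The bound $(\kappa+\varepsilon+o(1))\rho_d$ is attained without knowledge of $L$ in time $d^{C(\varepsilon,m,\alpha)}$.

**(c)** If the noise is Gaussian, every estimator has $\sup_{\mathcal P}\mathbb E\,\mathcal R\ge(\kappa-o(1))\rho_d$. This holds even if the estimator has unlimited time and is given $L$ and $\pi_1,\dots,\pi_m$.

The bounds in (a) and (b) also hold for $\mathcal R$ itself with probability $1-O(d^{-10})$.

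The case $\alpha=1$ is the setting of Lee [1, Theorem 2.1], whose bound is $d^{-2m/(m+4)}$ for even $m$ and $d^{-2(m-1)/(m+3)}$ for odd $m$. Part (a) improves the exponent for every $m\ge4$. By (c), under Gaussian noise even the leading constant cannot be improved further.

The algorithm does not recover the permutations, which need not be identifiable. Since squared loss is convex, it is enough to find in each mode a probability distribution on short, nearly smooth sequences of index groups that covers the groups evenly. We call this a *fractional ordering*. Finding one is a linear program.

**Notation and tuning.** By rescaling, assume $\sigma=1$. Constants $C$ depend only on $m$ and $\alpha$. Constants $c,c'>0$ and asymptotic notation may also depend on $L$ and the noise law, but not on $\Theta$. Throughout, $d$ is large. Running time counts arithmetic operations and evaluations of elementary functions.

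For an array $\mathcal A$, the $i$th slice in mode $j$ is $\mathcal A_{j:i}$, the mean of the entries is $\operatorname{avg}\mathcal A$, and $\|\mathcal A\|_{\rm rms}^2=\operatorname{avg}\mathcal A^2$. Scalar functions act entrywise.

Consider estimating a function on $[0,T]^m$ in standard Gaussian white noise, over the class $|f(x)-f(x')|\le|x-x'|_\alpha$. Let $T^m\Lambda(T)$ be the minimax integrated squared error, and define

$$\kappa=\inf_{T>0}\Lambda(T).$$

For an integer $T\ge2$, set

$$p=\lceil T^{(m+4)/\alpha}\rceil,\qquad q=\lceil p^{(2m+3)/\alpha}\rceil,\qquad \ell=pq,\qquad \delta=T/\ell,$$

$$a=\delta^{\alpha+m/2},\qquad b_s=a(sq)^\alpha,\qquad D=mT^{\alpha+m/2}.$$

Let $I=\{0,\dots,\ell-1\}^m$ and

$$K=\{x\in\mathbb R^I:\ |x_t-x_{t'}|\le a|t-t'|_\alpha\text{ for all }t,t'\}.$$

Lemma 2 provides a nearly minimax denoiser $\psi$ for $K$, which does not depend on $d$ or on the data.

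In (b), $T$ is a large constant. In (a), run the search of Lemma 2 for $d$ steps for each integer $2\le T\le\log\log d$, and keep the largest $T$ for which it halts. Then $T\to\infty$. In both cases, the parameters above and their reciprocals are at most $(\log\log d)^{O(1)}$.

**The algorithm.** Let $\gamma=2\alpha/(m+2\alpha)$. Try the integers $h\in[d^\gamma/\log d,\ d^\gamma\log d]$ in decreasing order, with

$$\tau=ah^{-m/2},\qquad n=\lfloor d/h\rfloor-1,\qquad n'=n-\ell+1.$$

Perform Step 4 for the first $h$ that Steps 1–3 do not reject. If all are rejected, output the grand mean.

*Step 1 (grouping).* In each mode $j$, join $i\ne i'$ by an edge if $\|\mathcal Y_{j:i}-\mathcal Y_{j:i'}\|_{\rm rms}^2-2\le2\tau^2$. Reject $h$ if one of these graphs is disconnected or has a vertex of degree less than $h$. Otherwise use Lemma 3 to split $[d]$ into groups $G_{j,1},\dots,G_{j,n}$ of size $h$ and a group $G_{j,0}$ of size in $[h,2h)$.

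For $u\in\{0,\dots,n\}^m$, let $B_u=\prod_jG_{j,u_j}$ and

$$X_u=|B_u|^{-1/2}\sum_{\omega\in B_u}\mathcal Y_\omega=M_u+Z_u,$$

where $M$ and $Z$ are the contributions of $\Theta$ and $\mathcal E$. Slices of $X$, $M$ and $Z$ are taken over $[n]^{m-1}$.

*Step 2 (testing).* Define

$$\hat\phi_b(y)=y^2-2-\frac{b^2}3-\frac{4b^2}{\pi^2}\sum_{\nu=1}^{\lceil b/a\rceil}\frac{(-1)^\nu}{\nu^2}e^{\pi^2\nu^2/b^2}\cos\frac{\pi\nu y}b .$$

Distinct $g,g'\in[n]$ *pass at level* $s\in[p]$ in mode $j$ if

$$\hat V:=\operatorname{avg}\hat\phi_{b_s}(X_{j:g}-X_{j:g'})\le5000\,ab_s.$$

*Step 3 (fractional ordering).* A sequence $(g_0,\dots,g_{\ell-1})$ of distinct elements of $[n]$ is *admissible* in mode $j$ if:

- $g_t$ and $g_{q\lfloor t/q\rfloor}$ pass at level 1 whenever $q\nmid t$;
- $g_{sq}$ and $g_{s'q}$ pass at level $s'-s$ for $0\le s<s'<p$. When $\alpha=1$, we require this only for $s'=s+1$.

Let $\mathcal Q$ be the polytope of probability distributions on sequences of $\ell$ distinct elements of $[n]$ under which every event $\{g_t=g\}$ has probability at most $1/n'$. For each $j$, find $\mu_j\in\mathcal Q$ supported on admissible sequences. Reject $h$ if this is impossible.

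*Step 4 (averaging).* A tuple $P$ of $m$ sequences, one per mode, selects a subarray $X_P\in\mathbb R^I$. Put

$$\mu=\mu_1\otimes\dots\otimes\mu_m,\qquad W=(n'/\ell)^m,\qquad w_P=W\mu(P),\qquad \chi_u=\sum_{P\ni u}w_P.$$

For $\omega\in B_u$, output $\hat\Theta_\omega=|B_u|^{-1/2}\hat M_u$, where

$$\hat M_u=\sum_{P\ni u}w_P\,\psi(X_P)_u+(1-\chi_u)X_u. \tag{1}$$

Here $\psi(X_P)_u$ is the entry at the position that $u$ occupies in $P$.

**Proof of Theorem 1.** We start with (a) and (b). The running times are given by Lemma 7. Work on the event of Lemma 4. By Lemma 5, the value $h^*=\lfloor\delta\rho_d^{-1/m}\rfloor$ is not rejected. The selected $h$ is therefore at least $h^*$, and

$$(\delta/h)^m\le(1+o(1))\rho_d. \tag{2}$$

The coverage factors as $\chi_u=\prod_j\chi_j(u_j)$, where

$$\chi_j(g)=\frac{n'}\ell\sum_t\mu_j(g_t=g)\in[0,1],\qquad \sum_{g=0}^n(1-\chi_j(g))=\ell. \tag{3}$$

Thus (1) is a convex combination. Let $\bar\Theta$ be obtained by averaging $\Theta$ on each box $B_u$. Orthogonality and Jensen's inequality give

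$$\|\hat\Theta-\Theta\|_F^2\le\underbrace{\|\Theta-\bar\Theta\|_F^2}_{\text{grouping bias}}+\underbrace{\sum_u(1-\chi_u)Z_u^2}_{\text{uncovered noise}}+\underbrace{W\,\mathbb E_{P\sim\mu}\|\psi(X_P)-M_P\|_F^2}_{\text{local error}}. \tag{4}$$

*Grouping bias.* By Lemma 4(i), the signal slices at the ends of an edge are within rms distance $2\tau$. Lemma 3 then gives

$$\|\Theta_{j:i}-\Theta_{j:i'}\|_{\rm rms}\le28\tau\quad\text{for }i,i'\text{ in the same group}. \tag{5}$$

The group averages in different modes are commuting orthogonal projections. The bias is thus at most the sum of the $m$ single-mode biases, which is at most

$$md^m(28\tau)^2=Cd^m(\delta/h)^m\delta^{2\alpha}\le d^m(\delta/h)^m\,C/T.$$

*Uncovered noise.* We have $1-\chi_u\le\sum_j(1-\chi_j(u_j))$. By (3) and Lemma 4(ii), this term is at most $2m\ell n^{m-1}$. That is $o(d^m(\delta/h)^m)$, because $n\le d/h$ and $\ell\delta^{-m}/n\to0$.

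*Local error.* Let $x_P$ be the Euclidean projection of $M_P$ on $K$, and put

$$F_P=\|\psi(x_P+Z_P)-x_P\|_F^2. \tag{6}$$

The map $\psi$ is $D^2$-Lipschitz. Minkowski's inequality, Lemma 4(iv) and Lemma 6 yield

$$\begin{aligned}
\big(\mathbb E_\mu\|\psi(X_P)-M_P\|_F^2\big)^{1/2}
&\le(\mathbb E_\mu F_P)^{1/2}+(D^2+1)\big(\mathbb E_\mu\|M_P-x_P\|_F^2\big)^{1/2}\\
&\le T^{m/2}\Big[(\Lambda(T)+C/T)^{1/2}+CD^2(T/p)^\alpha\Big].
\end{aligned}$$

Our choice of $p$ ensures $D^2(T/p)^\alpha\le m^2/T$. Also $WT^m\le d^m(\delta/h)^m$, and $\Lambda(T)\le C$ by Lemma 1. Substituting the three bounds in (4) and using (2), we obtain

$$\mathcal R(\Theta,\hat\Theta)\le\big(\Lambda(T)+C/T+o(1)\big)\rho_d.$$

Since $\Lambda(T)\to\kappa$, this proves the high-probability forms of (a) and (b).

On any outcome, $\hat\Theta_\omega$ is within $D$ of a convex combination of entries of $\mathcal Y$. Hence $|\hat\Theta_\omega-\Theta_\omega|\le mL+D+\|\mathcal E\|_\infty$. By Cauchy–Schwarz, the exceptional event contributes at most $d^{-5+o(1)}=o(\rho_d)$ to the expectation.

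For (c), take identity permutations and any estimator $\hat\Theta$. Put $\delta_0=\rho_d^{1/m}$ and $T_0=d\delta_0$. In the white noise model on $[0,T_0]^m$, integrate the observation over the $d^m$ cells of side $\delta_0$ and multiply by $\delta_0^{-m/2}$. The result is a tensor $\Theta$ plus standard Gaussian noise, and

$$|\Theta_\omega-\Theta_{\omega'}|\le\delta_0^{\alpha+m/2}|\omega-\omega'|_\alpha=L|\omega/d-\omega'/d|_\alpha.$$

A real Lipschitz function on a subset of a metric space extends with the same constant, so $\Theta\in\mathcal P$. Estimate the white noise signal by the step function with values $\delta_0^{-m/2}\hat\Theta_\omega$. Its squared error is at most $\|\hat\Theta-\Theta\|_F^2+m^2\delta_0^{2\alpha}T_0^m$. Its maximal risk is at least $\kappa T_0^m$, and $T_0^m=d^m\rho_d$. Therefore

$$\sup_{\mathcal P}\mathbb E\,\mathcal R\ge\big(\kappa-m^2\rho_d^{2\alpha/m}\big)\rho_d.\qquad\square$$

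**Lemma 1** (The constant)**.** The function $\Lambda$ is bounded on $[1,\infty)$, and $\Lambda(T)\to\kappa\in(0,\infty)$ as $T\to\infty$. If $\beta_m$ is the volume of the Euclidean unit ball, then

$$\kappa(m,1)\le(m+2)\Big(\frac{\beta_m}{(2\pi)^m(m+1)(m+2)}\Big)^{\frac2{m+2}}. \tag{7}$$

*Proof.* Estimating $f$ by the observed mean shows that $\Lambda(T)<\infty$. For $T'\ge T$, cover $[0,T']^m$ by $\lceil T'/T\rceil^m$ subcubes of side $T$, estimate on each, and use one of these estimates at each point. This gives

$$\Lambda(T')\le(1+T/T')^m\Lambda(T),$$

which proves boundedness and convergence to the infimum.

For positivity, let $T$ be an integer. On each unit cube, let $f$ be the distance to the boundary of that cube times an independent random sign. Then $|f(x)-f(x')|\le\min(1,\|x-x'\|_\infty)\le|x-x'|_\alpha$. Each cube contributes the same positive Bayes risk.

For (7), we use Pinsker's filter [8]. Expand $f$ in the cosine basis, with frequencies $\xi\in(\pi/T)\mathbb Z_{\ge0}^m$. Its coefficients satisfy $\sum_\xi\|\xi\|_2^2\theta_\xi^2=\int\|\nabla f\|_2^2\le mT^m$. Multiplying the observed coefficients by $(1-\|\xi\|_2/R)_+$ and letting $T\to\infty$ gives

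$$\kappa\le\frac m{R^2}+\frac{2\beta_mR^m}{(2\pi)^m(m+1)(m+2)}.$$

Minimize over $R$. $\square$

**Lemma 2** (Local denoiser)**.** Let $K_0=\{x\in K:\operatorname{avg}x=0\}$. There is a finitely supported prior on $K_0$ whose posterior mean $\psi_0$, under standard Gaussian noise $\zeta$, has the following properties. We have $\|\psi_0\|_F\le D$, the map $\psi(y)=(\operatorname{avg}y)\mathbf 1+\psi_0(y)$ is $D^2$-Lipschitz, and

$$\sup_{x\in K}\mathbb E\|\psi(x+\zeta)-x\|_F^2\le T^m(\Lambda(T)+C/T). \tag{8}$$

For $\alpha=1$, a terminating search finds such a prior from $T$.

*Proof.* Every $x\in K_0$ has $\|x\|_F\le ma\ell^{\alpha+m/2}=D$. The Jacobian of $\psi_0$ is the posterior covariance, which has norm at most $D^2$ and annihilates $\mathbf1$. This proves the first two properties for any prior. For $x\in K$ with centered part $x^0$, it also gives

$$\|\psi(x+z)-x\|_F^2=\ell^m(\operatorname{avg}z)^2+\|\psi_0(x^0+z)-x^0\|_F^2. \tag{9}$$

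We next bound the minimax risk $r_0$ over $K_0$. Identify $x$ isometrically with the step function on $[0,T]^m$ that takes the value $\delta^{-m/2}x_t$ on the $t$th cell of side $\delta$. Its values at the cell centers extend to a function $f_x$ in the white noise class. The $L_2$ distance from $f_x$ to the step function is at most $\eta=m\delta^\alpha T^{m/2}$, so the two white noise laws are within total variation $\eta$.

From $x+\zeta$ we can simulate the white noise observation of the step function. Apply an estimator of maximal risk at most $T^m\Lambda(T)+1$ and project on $K_0$. The loss is at most $4D^2$, and randomization does not help under a convex loss. Hence

$$r_0\le\big(\sqrt{T^m\Lambda(T)+1}+\eta\big)^2+4D^2\eta\le T^m(\Lambda(T)+C/T),$$

where we used $\delta\le T/p$.

For a Gaussian mean in a compact set, a least favorable prior exists, and its posterior mean has maximal risk equal to its Bayes risk [15]. Approximate this prior weakly by finitely supported ones. Their posterior means converge pointwise and are uniformly bounded and Lipschitz. The risk functions therefore converge uniformly on $K_0$, and the gap between maximal and Bayes risk tends to zero. A prior with gap at most 1 has maximal risk at most $r_0+1$, and (9) gives (8).

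For $\alpha=1$, the set $K_0/a$ is a rational polytope. Enumerate the priors with rational weights and finite support in $K_0\cap a\mathbb Q^I$. Compute each gap within $1/4$ by numerical integration and a finite net of $K_0$. Stop when the computed value is at most $1/2$. $\square$

**Lemma 3** (Balanced groups)**.** A connected graph on $[d]$ with minimum degree at least $h$ can be partitioned in polynomial time into $\lfloor d/h\rfloor-1$ sets of size $h$ and one set of size in $[h,2h)$, so that vertices in the same set are at graph distance at most 14.

*Proof.* The construction follows capacitated clustering [11]. Choose a maximal set of centers at pairwise distance at least 3, and assign each vertex to a nearest center. Each cluster has radius at most 2. It contains all neighbors of its center, so it has more than $h$ vertices.

Take a rooted spanning tree of the cluster adjacency graph, and process children before parents. At a cluster, list the vertices received from its children, followed by its own vertices. Cut the list into consecutive sets of size $h$, and send the remainder to the parent. The remainder contains only the cluster's own vertices. At the root, add the remainder to the last set.

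Every set lies in the union of one cluster and its children. All its vertices are thus within distance $2+1+4=7$ of that cluster's center. $\square$

To analyze Step 2, put $\phi_b(z)=z^2-\operatorname{dist}(z,2b\mathbb Z)^2$. With $z_b=(|z|-b)_+$, we have

$$z_b^2\le\phi_b(z)\le4bz_b+z_b^2. \tag{10}$$

Indeed, $\phi_b(z)=4bz_b$ when $z_b\le b$, and $(b+z_b)^2-b^2\le\phi_b(z)\le(b+z_b)^2$ otherwise.

**Lemma 4** (Uniform noise bounds)**.** With probability $1-O(d^{-10})$, the following hold simultaneously for every $h$ in the search range and all partitions with the group sizes of Step 1.

(i) For all $j$ and $i\ne i'$, $\big|\|\mathcal Y_{j:i}-\mathcal Y_{j:i'}\|_{\rm rms}^2-2-\|\Theta_{j:i}-\Theta_{j:i'}\|_{\rm rms}^2\big|\le\tau^2$.

(ii) For all $j$ and $0\le g\le n$, $\sum_{u:u_j=g}Z_u^2\le2n^{m-1}$.

(iii) Every statistic in Step 2 satisfies $|\hat V-V|\le ab_s+V/10$, where $V=\operatorname{avg}\phi_{b_s}(M_{j:g}-M_{j:g'})$.

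(iv) For all $\mu_1,\dots,\mu_m\in\mathcal Q$, the losses (6) satisfy $\mathbb E_\mu F_P\le T^m(\Lambda(T)+C/T)$.

*Proof.* (i) Two signal slices differ entrywise by at most $L$. Bernstein's inequality bounds all the errors by $O(d^{-(m-1)/2}\sqrt{\log d})$ with the required probability. We have $\tau^2=d^{-m\gamma+o(1)}$, and the assumption on $\alpha$ is equivalent to $m\gamma<(m-1)/2$.

For the other parts, there are $\exp(O(d\log d))$ choices of $h$, partitions and indices. It suffices to bound the failure probability for each fixed choice by $\exp(-d^{1+c})$. Note that $n=d^{1-\gamma+o(1)}$, and $(m-1)(1-\gamma)>1$ because $m\ge3$.

For fixed partitions, the $Z_u$ are independent, standardized and uniformly sub-Gaussian. We use the mean central limit theorem [16]: a normalized sum of $N$ i.i.d. standardized variables is within Wasserstein-1 distance $\mathbb E|\mathcal E_\omega|^3/\sqrt N$ of the standard normal law. Thus we can couple $Z$ with independent standard normals $\zeta_u$ so that

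$$\mathbb E|Z_u-\zeta_u|=O(h^{-m/2}). \tag{11}$$

(ii) The sum has mean $(n+1)^{m-1}$. Bernstein's inequality gives failure probability $\exp(-cn^{m-1})$.

(iii) Write $b=b_s$, $z=M_{j:g}-M_{j:g'}$ and $\xi=Z_{j:g}-Z_{j:g'}$. The Fourier series

$$\operatorname{dist}(z,2b\mathbb Z)^2=\frac{b^2}3+\frac{4b^2}{\pi^2}\sum_{\nu\ge1}\frac{(-1)^\nu}{\nu^2}\cos\frac{\pi\nu z}b$$

has truncation error at most $ab/2$ after $\lceil b/a\rceil$ terms. For $N(0,2)$ noise, $\mathbb E\cos(\lambda(z+\xi))=e^{-\lambda^2}\cos(\lambda z)$. So under Gaussian noise, $\hat\phi_b$ is unbiased for the truncated version of $\phi_b$.

The frequencies in $\hat\phi_b$ are at most $2\pi/a$. Its trigonometric part therefore has supremum norm and Lipschitz constant $d^{o(1)}$. By (11), its bias under the actual noise is at most $d^{o(1)}h^{-m/2}$.

Take $\epsilon=d^{-c'}$ with $c'$ small. The bias is then at most $\epsilon$. By Hoeffding's inequality, the average of the trigonometric part is within $\epsilon$ of its mean. The sub-Gaussian and Bernstein bounds give

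$$|\operatorname{avg}(2z\xi+\xi^2-2)|\le\epsilon(1+\|z\|_{\rm rms}).$$

These bounds fail with probability at most $\exp(-\epsilon^2n^{m-1}d^{-o(1)})\le\exp(-d^{1+c})$. By (10), $\|z\|_{\rm rms}\le b+\sqrt V$. Since $a$ and $b$ are $d^{o(1)}$,

$$|\hat V-V|\le ab/2+\epsilon(3+b+\sqrt V)\le ab+V/10.$$

(iv) The first term of (9) has mean 1 under both $Z_P$ and Gaussian noise. The second is at most $4D^2$ and is $4D^3$-Lipschitz in the noise. By (8) and (11), the expectation over the noise satisfies

$$\mathbb EF_P\le T^m(\Lambda(T)+C/T)+O(D^3\ell^mh^{-m/2}),$$

and the last term is $o(1)$. Equation (9) also shows that $F_P$ has sub-exponential norm $O(D^2)$.

We use Finner's inequality [17]. It states that if each $H_P\ge0$ depends only on the independent variables $(Z_u)_{u\in P}$, and $\sum_{P\ni u}w_P\le1$ for all $u$, then

$$\mathbb E\prod_PH_P^{w_P}\le\prod_P(\mathbb EH_P)^{w_P}.$$

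For fixed $\mu$, the condition on the weights is (3). Take $H_P=\exp(\lambda(F_P-\mathbb EF_P))$ with $\lambda=c'/D^4$ and $c'$ small. Markov's inequality gives

$$\mathbb P\Big(\sum_Pw_P(F_P-\mathbb EF_P)>W\Big)\le e^{-\lambda W+O(\lambda^2D^4W)}\le e^{-cW/D^4}.$$

Here $W/D^4=d^{m(1-\gamma)+o(1)}$.

The centered sum is multilinear in $(\mu_1,\dots,\mu_m)$, so it attains its maximum at a tuple of vertices of $\mathcal Q$. In slack form, $\mathcal Q$ has at most $n^\ell+n\ell$ variables and $n\ell+1$ equations. It therefore has at most $\exp(O(n\ell^2\log n))\le e^d$ vertices. A union bound over vertex tuples completes the proof. $\square$

**Lemma 5** (Feasibility)**.** On the event of Lemma 4, $h^*=\lfloor\delta\rho_d^{-1/m}\rfloor$ lies in the search range and is not rejected.

*Proof.* We have $h^*\asymp\delta d^\gamma$, which is in the range. At $h=h^*$,

$$L(h/d)^\alpha\le\tau. \tag{12}$$

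Fix a mode $j$. By Lemma 4(i), indices at most $h$ apart in the true order are adjacent. Hence Step 1 succeeds.

Remove $G_{j,0}$, and cut the other $nh$ indices, in their true order, into $n$ consecutive cells of size $h$. Each index joins its cell to its group. This defines an $h$-regular bipartite multigraph, which has a perfect matching by Hall's theorem. We can thus list the groups as $g_1^*,\dots,g_n^*$ so that group $g_r^*$ contains an index $i_r$ from cell $r$. Since $|G_{j,0}|<2h$,

$$|\pi_j(i_r)-\pi_j(i_{r'})|\le(|r-r'|+3)h. \tag{13}$$

Let $S$ map a slice to $h^{m/2}$ times its averages over the boxes formed by groups $1,\dots,n$ of the other modes. Then $M_{j:g}$ is the mean of $S\Theta_{j:i}$ over $i\in G_{j,g}$. The map $S$ increases supremum norms by a factor of at most $h^{m/2}$, and rms norms by a factor of at most $h^{m/2}(d/(nh))^{(m-1)/2}$. So (5) gives

$$\|M_{j:g_r^*}-S\Theta_{j:i_r}\|_{\rm rms}\le29a.$$

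If $0<|r-r'|\le sq$, then (12) and (13) give

$$\|S\Theta_{j:i_r}-S\Theta_{j:i_{r'}}\|_\infty\le a(sq+3)^\alpha\le b_s+3a.$$

Consequently $\|(|M_{j:g_r^*}-M_{j:g_{r'}^*}|-b_s)_+\|_{\rm rms}\le61a$. By (10) and $a\le b_s$, this pair has $V\le4000ab_s$. By Lemma 4(iii), it passes at level $s$.

All $n'$ windows $(g_r^*,\dots,g_{r+\ell-1}^*)$ are therefore admissible. The uniform distribution on them belongs to $\mathcal Q$. $\square$

**Lemma 6** (Approximation error)**.** On the event of Lemma 4, any distributions accepted in Step 3 satisfy

$$\mathbb E_\mu\operatorname{dist}(M_P,K)^2\le CT^m(T/p)^{2\alpha}.$$

*Proof.* Let $x=M_P$ with $P\sim\mu$. Suppose that $t,t'\in I$ differ only in coordinate $j$, and that admissibility requires positions $t_j,t'_j$ to pass at level $s$. By Lemma 4(iii), every passing pair has $V\le6000ab_s$.

Condition on the sequence in mode $j$. The groups at the other coordinates of $t$ are independent, and each takes any given value with probability at most $1/n'\le2/n$. By (10),

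$$\mathbb E_\mu(|x_t-x_{t'}|-b_s)_+^2\le Cab_s. \tag{14}$$

Call $t$ an *anchor* if all its coordinates are multiples of $q$. Let $t^\circ$ be the anchor obtained by rounding $t$ down. Changing one coordinate at a time and applying (14) with $s=1$, we get

$$\mathbb E_\mu(x_t-x_{t^\circ})^2\le Cb_1^2. \tag{15}$$

Let $v$ be the sum of the excesses $(|x_t-x_{t'}|-b_s)_+$ over all anchor pairs covered by (14). There are at most $mp^{m+1}$ such pairs, so

$$\mathbb E_\mu v^2\le Cp^{2m+2}ab_p\le Cp^{2m+3}q^{-\alpha}b_1^2\le Cb_1^2. \tag{16}$$

Any two anchors satisfy $|x_t-x_{t'}|\le a|t-t'|_\alpha+v$. To see this, change one coordinate at a time, passing through consecutive anchors when $\alpha=1$. No pair is used twice.

Now define

$$x_t^*=\min_{t'\text{ anchor}}\{x_{t'}+a|t-t'|_\alpha\}.$$

Then $x^*\in K$, and $x_t-v\le x_t^*\le x_t$ at every anchor. For every $t\in I$, it follows that

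$$|x_t-x_t^*|\le|x_t-x_{t^\circ}|+v+mb_1.$$

By (15) and (16), $\mathbb E_\mu\|x-x^*\|_F^2\le C\ell^mb_1^2=CT^m(T/p)^{2\alpha}$. $\square$

**Lemma 7** (Running time)**.** The algorithm runs in time $d^{O(m)}$ in case (a), and in time $d^{C(\varepsilon,m,\alpha)}$ in case (b).

*Proof.* Only Steps 3 and 4 need an argument. In (b), $\ell$ is constant. Step 3 is a linear program with at most $n^\ell$ variables, and Step 4 has at most $n^{m\ell}$ terms.

In (a), give each position $t\ge1$ the parent $t^-=q\lfloor(t-1)/q\rfloor$. This makes the positions a tree rooted at 0. A sequence is admissible exactly when its entries are distinct and every pair $(g_{t^-},g_t)$ passes at level 1.

We enforce distinctness by color coding [13]. A *pattern* consists of one of the first $\lceil\ell^2\log_2n\rceil$ primes and a list of $\ell$ distinct residues modulo that prime. Every sequence of distinct entries matches a pattern, because the product of its pairwise differences has fewer than $\ell^2\log_2n$ prime factors. There are $(\ell\log n)^{O(\ell)}=d^{o(1)}$ patterns.

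For each pattern, introduce nonnegative variables $y_t(g)$ for $t\ge0$ and $y_t(g,g')$ for $t\ge1$. The first vanishes unless $g$ has the residue prescribed at $t$. The second vanishes unless $g,g'$ pass at level 1. Impose

$$\sum_{g'}y_t(g,g')=y_{t^-}(g),\qquad \sum_gy_t(g,g')=y_t(g').$$

Summing over patterns, require that $y_0$ have total mass 1 and that each $y_t(g)$ total at most $1/n'$. This rational linear program has $n^2d^{o(1)}$ variables and constraints.

A valid $\mu_j$ gives a solution, by assigning each sequence to one matching pattern and taking marginals. Conversely, given a solution, choose a pattern and a root value of positive mass, and descend the tree along positive pair variables. This produces an admissible sequence. Give it weight equal to the smallest variable used, and subtract that weight from all variables used. The displayed equations are preserved, and at least one variable becomes zero.

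Repeating this yields a valid $\mu_j$ supported on at most $n^2d^{o(1)}$ sequences. Step 4 thus needs $d^{O(m)}$ evaluations of $\psi$, whose prior has at most $d$ atoms. $\square$

## 2 Illustrative table of $\mathcal R$ vs. $m$

Table 1 compares the two polynomial-time bounds for Lipschitz tensors.

| $m$ | Square spectral bound [1] | Theorem 1(a) |
|---|---|---|
| 4 | $d^{-1}$ | $\kappa(4,1)\,d^{-4/3}$ |
| 5 | $d^{-1}$ | $\kappa(5,1)\,d^{-10/7}$ |
| 6 | $d^{-6/5}$ | $\kappa(6,1)\,d^{-3/2}$ |
| 7 | $d^{-6/5}$ | $\kappa(7,1)\,d^{-14/9}$ |
| 8 | $d^{-4/3}$ | $\kappa(8,1)\,d^{-8/5}$ |

Table 1: Error bounds for $\alpha=L=\sigma=1$. The middle column holds up to a constant factor. Under Gaussian noise, the last column is the minimax risk up to a factor $1+o(1)$. By (7), each constant shown is below $0.29$.

**Earlier bounds.** The order $d^{-2m/(m+2)}$ was known for least squares estimators, which search over exponentially many partitions; see Balasubramanian [4] and Lee and Wang [2], following Gao, Lu and Zhou [5]. The polynomial-time Borda count of [2] attains the optimal order under monotonicity. The double-projection estimator of [3] is analyzed for analytic functions. Efficient estimators with nearly optimal rates are also known for isotonic tensors [6] and for a class of Robinson graphons [7].

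These results concern rates. To our knowledge, none of them attains the known-permutation risk with its leading constant. Theorem 1(a) does so in polynomial time, with no monotonicity assumption and no knowledge of $L$.

**Borrowed ideas.** Comparing noisy slices is common in graphon estimation [10]. The rescaling in Lemma 1 is in the spirit of Low [9]. Step 2 adapts the trigonometric method of Lepski, Nemirovski and Spokoiny [12] for nonsmooth functionals. With a known order, Step 4 resembles cycle spinning [14]. The new step is to replace the unknown order by a tested fractional ordering, and to show that this loses nothing at first order.

**Scope.** The constant $\kappa$ is characterized as a limit, and we have no closed form for it. The parameter $T$ grows very slowly, so the algorithm is not intended for practical sizes. The lower bound concerns Gaussian noise and the full class $\mathcal P$, without symmetry constraints. Theorem 1 does not cover matrices, smoothness $\alpha>1$, or $m=3$ with $\alpha\ge3/4$.
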